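# Counting rank changes along the regularization path of reduced-rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate regression with a nuclear norm penalty is a standard way to fit a low-rank linear model, and the rank is usually chosen by tracing the solution over a range of penalty levels. We study how often the rank can change along this path when $d$ responses share one design with $p\ge d$ features. For an orthonormal design it changes at most $d$ times. We show that for every fixed $d\ge2$, the worst case has exact order $p^{d-1}$. Uniformly in both dimensions, its logarithm lies between constant multiples of $d^2/\log d+d\log p$ and $d^2+d\log p$. The same two bounds hold for the pseudo-dimension of tuning the penalty across data sets, which is therefore only logarithmic in the number of features.

## 1 Introduction

In genomics, econometrics and multi-task learning, one often predicts many responses from a common set of features. When a few latent factors drive the responses, the coefficient matrix has low rank. This is the reduced-rank regression model, a close relative of canonical correlation analysis (Anderson, 1951; Izenman, 1975). The number of factors is rarely known, and a popular way to select it is to penalize the nuclear norm of the coefficients (Yuan et al., 2007).

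Suppose, for example, that an analyst regresses expression levels on genetic markers. She starts with a penalty so large that the estimate is zero, and lowers it gradually. She might expect factors to enter one at a time and stay. In that case each rank would correspond to one interval of penalties, and a path-following algorithm would have few transitions to locate. If factors can leave and return, she needs to know how often this can happen.

For the LASSO, the analogous question was answered by Mairal and Yu (2012). Their lower bound transfers to nuclear norm problems with arbitrary linear measurements, because such measurements can force the unknown matrix to be diagonal. This device is unavailable in reduced-rank regression. Every response has the same design, so the quadratic part of the loss is invariant to rotations of the responses and cannot single out individual entries. To our knowledge, no lower bound beyond the trivial $d$ has been published for this estimator.

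We approach the problem through a convex function of a $d\times d$ matrix, to which each feature contributes one resolvent term. The number of features affects the algebraic degree of this function only through the $d$ eigenvalues of its argument, which yields the upper bound. For the lower bounds, we show that resolvents at widely separated scales can carry out long computations.

**Contribution.** We determine the worst-case number of rank changes to be $\Theta(p^{d-1})$ for each fixed $d\ge2$. We also construct data sets with $p=d$ and $2^{\Omega(d^2/\log d)}$ rank changes, against an upper bound of $2^{O(d^2)}$. Finally, we obtain corresponding bounds for learning the penalty level from data. We do not close the remaining factor of $\log d$.

### 1.1 Prior Work

Gärtner et al. (2012) showed that the support vector machine can have exponentially many bends in its path. Mairal and Yu (2012) showed that the LASSO path has $(3^p+1)/2$ segments in the worst case. Their work is the closest to ours, and we borrow their idea of adding a variable that makes an existing path be traversed several times. Both of these paths are piecewise linear, while ours is curved.

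For the nuclear norm, Bach (2008) studied rank consistency, Mishra et al. (2013) developed a path-following method, and Giesen et al. (2012) gave guarantees for approximate paths. Penalizing the rank itself (Bunea et al., 2011), or the singular values of the fitted values (Chen et al., 2013), leads to different estimators with closed-form paths.

Hauenstein et al. (2022) proved that a parametric semidefinite program has finitely many transition points. Fawzi and Safey El Din (2018) applied Bézout's theorem to semidefinite optimality conditions and obtained bounds exponential in the square of the matrix size. The usual semidefinite formulation of our estimator has size $p+d$, so that approach does not give a bound polynomial in $p$.

Balcan et al. (2023) studied the tuning of regression penalties across data sets, and Sharma (2026) gave a pseudo-dimension lower bound of order $\log p$ for ridge regression. Le et al. (2026) and Nguyen and Nguyen (2026) treated general semialgebraic objectives. Their bounds scale with the number of fitted parameters, which here is $pd$.

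Our construction for large $d$ draws on four further ideas:

- the degeneration of matrix multiplication into independent products (Strassen, 1987);
- repeated squaring, as in Khachiyan's example of a semidefinite program with very large solutions;
- local exactness of semidefinite relaxations (Cifuentes et al., 2022);
- digit-by-digit routing, in the spirit of work on the rational index of context-free languages (Pierre, 1992).

### 1.2 Roadmap and Notation

Section 2 defines the problem, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendices.

We write $\mathbb S^d$ for the real symmetric $d\times d$ matrices, $\succeq$ for the semidefinite order, and $\oplus$ for the block-diagonal sum. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a scalar $h$, we abbreviate $hI+W$ to $h+W$. Standard basis vectors are denoted $e_i$.

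## 2 Setup and Methodology

A data set consists of a design $Z\in\mathbb R^{n\times p}$ of full column rank and responses $Y\in\mathbb R^{n\times d}$. For $\lambda>0$, let
$$
\hat B(\lambda)=\operatorname*{argmin}_{B\in\mathbb R^{p\times d}}\ \tfrac12\|Y-ZB\|_F^2+\lambda\|B\|_* .
$$
By strong convexity, $\hat B(\lambda)$ is unique and depends continuously on $\lambda$ and $Y$.

**Definition 2.1.** A *knot* is a value $\lambda>0$ such that $\operatorname{rank}\hat B$ is not constant on any neighborhood of $\lambda$. We write $K(p,d)$ for the supremum of the number of knots over all data sets with $p$ features and $d$ responses.

**Remark 2.2.** Adding a zero response, or a feature orthogonal to all the data, does not change the knots. Hence $K$ is nondecreasing in both arguments. If $d>p$, a rotation of the responses makes all but $p$ columns of $Z^\top Y$ zero, so $K(p,d)=K(p,p)$. We therefore state our results for $p\ge d$.

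### 2.1 A Convex Problem on the Response Side

After rotating the features, we may assume that $Z^\top Z=\operatorname{diag}(1/h_1,\dots,1/h_p)$. Let $c_1^\top,\dots,c_p^\top$ be the rows of the least squares estimate. Every choice of $h_a>0$ and $c_a\in\mathbb R^d$ arises from some data set. Define
$$
f(W)=\sum_{a=1}^p c_a^\top(h_a+W)^{-1}c_a , \tag{1}
$$
which is convex on $\{W\in\mathbb S^d: \min_a h_a+W\succ0\}$. The next lemma is a version of the variational formula for the nuclear norm (Argyriou et al., 2008). We prove it in Appendix A.

**Lemma 2.3.** The function $f(W)+\lambda^2\operatorname{tr}W$ has a unique minimizer $W$ over $W\succeq0$. It satisfies $\lambda W=(\hat B^\top\hat B)^{1/2}$, and row $a$ of $\hat B(\lambda)$ is $c_a^\top(h_a+W)^{-1}W$. In particular, $W$ and $\hat B(\lambda)$ have the same rank.

### 2.2 Tuning Across Data Sets

An *instance* is a data set together with validation data $(Z',Y')$. The loss of $\lambda$ on this instance is $\|Y'-Z'\hat B(\lambda)\|_F^2$.

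A collection of instances, each with a threshold, is *shattered* if, for every subcollection, some $\lambda$ makes the loss exceed the threshold on exactly that subcollection. The pseudo-dimension $\operatorname{Pdim}(p,d)$ is the largest size of a shattered collection. It too is nondecreasing in $p$ and $d$.

## 3 Main Results

### 3.1 Dependence on the Number of Features

**Theorem 3.1.** For all $p\ge d\ge2$,
$$K(p,d)\le 6^{d^2}(3p)^{d-1}.$$

The proof is in Appendix B. It requires neither generic data nor strict complementarity. The exponent of $p$ cannot be improved.

**Theorem 3.2.** Let $d\ge2$ and $q\ge1$ be integers. If $p\ge(d-1)(q+3)+2$, then $K(p,d)\ge q^{d-1}$. Consequently, $K(p,d)=\Theta(p^{d-1})$ for every fixed $d\ge2$.

The proof is in Appendix C. As an illustration, with only two responses the estimate can switch between full and deficient rank $p-5$ times.

### 3.2 Dependence on the Number of Responses

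Theorem 3.2 says nothing when $p$ is close to $d$. In that regime, the factor $6^{d^2}$ in Theorem 3.1 is nearly necessary.

**Theorem 3.3.** There is an absolute constant $c>0$ such that $K(d,d)\ge2^{cd^2/\log d}$ for all $d\ge2$.

The proof is in Appendix D. Its main step shows that a shared design can enforce any bounded number of constraints of the form $AXR=E$ on a matrix variable $X$, at the cost of a constant factor in dimension. A bounded number of such constraints suffices to chain together order $d^2/\log d$ squarings.

**Corollary 3.4.** There are absolute constants $c,C>0$ such that, for all $p\ge d\ge2$,
$$
c\left(\frac{d^2}{\log d}+d\log p\right)\le\log K(p,d)\le C\left(d^2+d\log p\right).
$$

*Proof.* The upper bound is Theorem 3.1. If $p\ge64d^2$, combine Theorem 3.3 with Theorem 3.2 for $q=\lfloor\sqrt p\rfloor$. Otherwise $d\log p=O(d^2/\log d)$, and Theorem 3.3 suffices. ∎

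### 3.3 Results for Tuning

**Theorem 3.5.** There are absolute constants $c,C>0$ such that, for all $p\ge d\ge2$,
$$
c\left(\frac{d^2}{\log d}+d\log p\right)\le\operatorname{Pdim}(p,d)\le C\left(d^2+d\log p\right).
$$
The lower bound holds with one validation point per instance.

The proof is in Appendix E.

**Remark 3.6.** Suppose that instances are drawn independently from a common distribution and that the losses lie in $[0,1]$. By standard uniform convergence, $O((d^2+d\log p+\log(1/\delta))/\epsilon^2)$ instances suffice to select a penalty whose expected loss is within $\epsilon$ of the best, with probability $1-\delta$.

## 4 Discussion and Conclusion

The rank of the penalized estimator can be very far from monotone in the penalty, even though all responses share one design. We have found the exact order of the worst case for each fixed $d$. Our bounds on $\log K$ and on the pseudo-dimension match up to constants when $\log p=\Omega(d)$, and up to a factor of $\log d$ otherwise.

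That factor comes from Lemma D.3, where moving one number across a matrix takes logarithmically many steps. We do not know whether it is necessary. Our examples also have extremely ill-conditioned designs, and it would be useful to know how many knots are possible at a given condition number.

## Appendix A. Supporting Results for Convex Minimization

*Proof of Lemma 2.3.* A minimizer $W$ exists because $f\ge0$ and the trace is coercive on the cone. Let $\Theta$ have rows $c_a^\top(h_a+W)^{-1}$, so that $\nabla f(W)=-\Theta^\top\Theta$. The optimality conditions are
$$\Theta^\top\Theta\preceq\lambda^2I,\qquad \Theta^\top\Theta W=\lambda^2W.$$
Put $B=\Theta W$. Then $B^\top B=\lambda^2W^2$ and $\operatorname{tr}(\Theta^\top B)=\lambda\|B\|_*$, so $\Theta\in\lambda\,\partial\|B\|_*$.

Row $a$ of $Z^\top(Y-ZB)$ is $(c_a^\top-B_{a\cdot})/h_a$, which equals row $a$ of $\Theta$. Hence $B=\hat B(\lambda)$. The identity $B^\top B=\lambda^2W^2$ then determines $W$. ∎

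Our lower bounds pass through several limits, and the following notion is preserved by each of them. A convex function on an open convex domain is *trapped* in an open set $O$ if its minimizers form a nonempty compact subset of $O$. We use the same word for restrictions to affine subspaces, and we ignore additive constants.

**Lemma A.1.** Let $\phi$ be convex on an open convex domain.

1. Suppose that $\phi$ is trapped in $O$. Let $\phi_k$ be convex functions that are eventually defined on each compact subset of the domain of $\phi$ and converge uniformly to $\phi$ there. Then $\phi_k$ is trapped in $O$ for large $k$.
2. Let $\psi\ge0$ be a convex quadratic with zero set $\mathcal A$. If $\phi|_{\mathcal A}$ is trapped in $O$, then $\phi+\rho\psi$ is trapped in $O$ for large $\rho$.

*Proof.* Let $x$ be a minimizer of $\phi$, or of $\phi|_{\mathcal A}$ in the second case. Take a compact convex neighborhood $\mathcal N$ of all such minimizers, inside both $O$ and the domain. By convexity, it suffices to show that the new function is smaller at $x$ than everywhere on $\partial\mathcal N$.

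In the first case this follows from uniform convergence. In the second, a sequence of violating points with $\rho\to\infty$ would accumulate at some $x'\in\partial\mathcal N\cap\mathcal A$ with $\phi(x')\le\phi(x)$, which is impossible. ∎

Let $\mathcal R(p,d)$ be the class of functions $f(W)+\operatorname{tr}(SW)$, where $f$ has the form (1) and $S\in\mathbb S^d$ is arbitrary. We say that $\phi$ *alternates $J$ times* if there are $\tau_0<\dots<\tau_J$ such that the functions $\phi+\tau_j\operatorname{tr}$ are trapped alternately in $\{W\succ0\}$ and $\{W\not\succeq0\}$.

**Lemma A.2.** Let $\phi\in\mathcal R(p,d)$, and suppose that $\phi+\tau_j\operatorname{tr}$ is trapped in $O_j$ for finitely many $j$. There are a number $t_0>-\min_j\tau_j$ and a data set with $p+d$ features for which each $f+(t_0+\tau_j)\operatorname{tr}$ is trapped in $O_j$. In particular, if $\phi$ alternates $J$ times, then $K(p+d,d)\ge J$.

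*Proof.* Take $t_0$ so large that also $A=t_0I-S\succeq0$. As $h\to\infty$,
$$h^2\operatorname{tr}\!\big(A(h+W)^{-1}\big)-h\operatorname{tr}A\longrightarrow-\operatorname{tr}(AW)$$
locally uniformly. Up to a constant, the left side is a sum of $d$ terms of the form in (1). Lemma A.1 gives the first claim.

By Lemma 2.3 and convexity, $\hat B(\lambda)$ has rank $d$ exactly when $f+\lambda^2\operatorname{tr}$ has a positive definite minimizer over its whole domain. So if $\phi$ alternates, the rank is alternately full and deficient at $\lambda_j=\sqrt{t_0+\tau_j}$. By Lemma A.1, the same is true near each $\lambda_j$. Each open interval between consecutive $\lambda_j$ therefore contains a knot. ∎

## Appendix B. Proof of Theorem 3.1

We use the multihomogeneous Bézout theorem (Morgan and Sommese, 1987). Split the variables of a square polynomial system into groups of sizes $n_j$, and let equation $i$ have degree at most $d_{ij}$ in group $j$. Then the number of isolated complex solutions is at most the coefficient of $\prod_jx_j^{n_j}$ in $\prod_i\sum_jd_{ij}x_j$.

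Write $t=\lambda^2$, and let $W(t)$ be the minimizer in Lemma 2.3. For $\mu>0$, let $W_\mu(t)$ minimize $f(W)+t\operatorname{tr}W-\mu\log\det W$ over $W\succ0$. The Hessian is positive definite, so $W_\mu$ is real analytic on $(0,\infty)$. Coercivity and the uniqueness of $W(t)$ give $W_\mu(t)\to W(t)$ as $\mu\to0$. With $\Theta$ as in Appendix A, the stationarity equation is
$$\Theta^\top\Theta=tI-\mu W^{-1}. \tag{2}$$

Write $W=V\operatorname{diag}(w)V^\top$, where $V$ has columns $v_i$. Then (2) becomes
$$
V^\top V=I,\qquad
\sum_{a=1}^p\frac{(c_a^\top v_i)(c_a^\top v_j)}{(h_a+w_i)(h_a+w_j)}=\Big(t-\frac{\mu}{w_i}\Big)\mathbf 1\{i=j\}\quad(i\le j). \tag{3}
$$
Each of the two families has $\nu=d(d+1)/2$ equations. After clearing denominators, those in the second family have degree at most $2$ in $V$, at most $2p+1\le3p$ in $w$, and at most $1$ in $t$.

**Lemma B.1.** Suppose that $\sum_ac_ac_a^\top/h_a^2$ has distinct eigenvalues. Then $W_\mu(t)\to0$ as $t\to\infty$, and each compact interval contains only finitely many $t$ at which $W_\mu(t)$ has a repeated eigenvalue. Near an eigendecomposition at any other $t$, the complex solutions of (3) form the graph of a holomorphic function of $t$.

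*Proof.* The matrix $\Theta$ is bounded over $W\succeq0$, so (2) gives $W_\mu(t)\to0$. Hence $\Theta^\top\Theta\to\sum_ac_ac_a^\top/h_a^2$, and (2) shows that $W_\mu(t)$ has distinct eigenvalues for large $t$. Its discriminant is thus a nonzero analytic function, which proves the second claim.

By the holomorphic implicit function theorem, (2) locally determines $W$ from $t$. When the eigenvalues are distinct, $W$ locally determines $(V,w)$ holomorphically. ∎

*Proof of Theorem 3.1.* Given $J$ knots, choose disjoint compact intervals $I_1,\dots,I_J\subset(0,\infty)$ such that $W(t)$ has different ranks at the two ends of each. Let $\theta_0$ be the least positive eigenvalue at these endpoints. For every $\theta\in[\theta_0/3,2\theta_0/3]$, the number of eigenvalues above $\theta$ differs between the ends of each interval.

This property survives small perturbations. Since $p\ge d$, we may perturb the $c_a$ so that Lemma B.1 applies, and then replace $W$ by $W_\mu$ with $\mu$ small. Choose $\theta$ so that it is not an eigenvalue at any of the finitely many exceptional $t\in\bigcup_k I_k$.

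Each $I_k$ now contains a $t$ at which $W_\mu(t)$ has distinct eigenvalues, one of which is $\theta$. This gives $J$ distinct solutions of (3) together with the equation $w_d=\theta$.

These solutions are isolated. Otherwise, by Lemma B.1, $\det(W_\mu(t)-\theta I)$ would vanish identically, contradicting $W_\mu(t)\to0$. Thus $J$ is at most the coefficient of $x^{d^2}y^dz$ in
$$(2x)^\nu(2x+3py+z)^\nu\, y. \tag{4}$$
This coefficient is at most $2^{d^2}3^\nu(3p)^{d-1}\le6^{d^2}(3p)^{d-1}$. ∎

## Appendix C. Proof of Theorem 3.2

The next lemma adds one response and makes an existing path be traversed $q$ times. We index the coordinates of $\mathbb R^{d+1}$ by $0,\dots,d$, and write $\tilde c=(0,c)$ for $c\in\mathbb R^d$.

**Lemma C.1.** Let $\phi\in\mathcal R(p,d)$ have diagonal $S$. Suppose that $\phi(X)+\tau_jX_{11}$ is trapped in $O_j$, where $\tau_0<\dots<\tau_J$ and $J\ge1$. Let $D$ be either $I_{d+1}$ or $e_0e_0^\top$, and let $j(0),\dots,j(qJ)$ be the sequence $0,1,\dots,J,J-1,\dots,0,1,\dots$.

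There are numbers $\sigma_0<\dots<\sigma_{qJ}$ and $w_0>\dots>w_{qJ}>0$, and functions $\Phi_\delta\in\mathcal R(p+q+2,d+1)$ with diagonal linear part, with the following property. For small $\delta>0$, the minimizers of $\Phi_\delta(W)+\sigma_k\operatorname{tr}(DW)$ form a nonempty compact set, and each has the form
$$W=Q\,(w\oplus\delta^4X)\,Q^\top. \tag{5}$$
Here $X$ lies in a fixed compact subset of $O_{j(k)}$, the matrix $Q$ is orthogonal, and $(Q,w)\to(I,w_k)$ uniformly as $\delta\to0$.

*Proof.* Absorb $\tau_JX_{11}$ into $\phi$, so that $\tau_J=0$. The gradient of $\phi$ vanishes at a minimizer, so $S\succeq0$.

**The function.** For $b=1,\dots,q+1$, let $r_b(w)=w/(b(b+w))$. Put
$$s_0=\sum_br_b'(1),\qquad g_\sigma(w)=(s_0+\sigma)w-\sum_br_b(w).$$
For $\sigma$ near zero, the strictly convex function $g_\sigma$ has a minimizer $w(\sigma)$ near $1$. This minimizer is strictly decreasing in $\sigma$, and $g_\sigma(w(\sigma))<g_\sigma(0)=0$.

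Let $u_b=e_0+\delta\gamma_be_1$, with the $\gamma_b$ to be chosen below, and define
$$
\begin{aligned}
\Phi_\delta(W)={}&\sum_bu_b^\top(b+W)^{-1}u_b+\delta^4e_0^\top(\delta^3+W)^{-1}e_0\\
&+\delta^8\sum_a\tilde c_a^\top(\delta^4h_a+W)^{-1}\tilde c_a+\operatorname{tr}\big((s_0\oplus S)W\big).
\end{aligned}
$$

**Its expansion.** Use the coordinates (5), with
$$Q=[v,\ U]=\exp\begin{pmatrix}0&-\delta z^\top\\ \delta z&0\end{pmatrix},\qquad z\in\mathbb R^d.$$
Let $(w,z,X)$ range over a compact set on which $w>0$ and $X$ is in the domain of $\phi$. Then
$$v=(1-\delta^2\|z\|^2/2,\ \delta z)+O(\delta^3),\qquad U^\top e_0=-\delta z+O(\delta^3),$$
and the lower block of $U$ is $I+O(\delta^2)$. The three kinds of resolvent terms are
$$
\begin{aligned}
u_b^\top(b+W)^{-1}u_b&=\|u_b\|^2/b-r_b(w)(u_b^\top v)^2+O(\delta^6),\\
\delta^4e_0^\top(\delta^3+W)^{-1}e_0&=\frac{\delta^4(e_0^\top v)^2}{\delta^3+w}+\delta\|U^\top e_0\|^2-\delta^4z^\top Xz+O(\delta^5),\\
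\delta^8\tilde c_a^\top(\delta^4h_a+W)^{-1}\tilde c_a&=\delta^4c_a^\top(h_a+X)^{-1}c_a+O(\delta^6).
\end{aligned}
$$
Also $(u_b^\top v)^2=1-\delta^2\|z\|^2+2\delta^2\gamma_bz_1+O(\delta^3)$. Write $D=1\oplus D'$. Up to a constant, $\Phi_\delta(W)+\sigma\operatorname{tr}(DW)$ therefore equals
$$
g_\sigma(w)+\delta^2\beta_\sigma(w,z)+E_\delta(w,z)+\delta^4\big[\phi(X)+\sigma\operatorname{tr}(D'X)-z^\top Xz\big]+O(\delta^5). \tag{6}
$$
Here $E_\delta=O(\delta^3)$ does not depend on $X$, and
$$\beta_\sigma(w,z)=z^\top\big[-g_\sigma(w)I+w(S+\sigma D')\big]z-2z_1\sum_b\gamma_br_b(w).$$

**The choice of $\gamma$.** Take an interval around zero so small that two conditions hold for all $\sigma$ in it. First, the diagonal matrix in $\beta_\sigma(w(\sigma),\cdot)$ is positive definite. Second, each $\phi(X)+\tau_jX_{11}+\sigma\operatorname{tr}(D'X)$ is trapped in $O_j$.

The minimizer of $\beta_\sigma(w(\sigma),\cdot)$ is then $\zeta(\sigma)e_1$, where $\zeta(\sigma)$ is $\sum_b\gamma_br_b(w(\sigma))$ divided by a positive continuous function that does not involve $\gamma$. Cauchy matrices are invertible, so we can prescribe $\zeta$ at any $q+1$ points of the interval.

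Make $-\zeta^2$ equal alternately to $\tau_0$ and $0$ at these points. The intermediate value theorem gives $\sigma_0<\dots<\sigma_{qJ}$ with $-\zeta(\sigma_k)^2=\tau_{j(k)}$. Set $w_k=w(\sigma_k)$.

**The minimizers.** Fix $k$, and let $\mathcal X$ be the set of minimizers of $\phi(X)+\tau_{j(k)}X_{11}+\sigma_k\operatorname{tr}(D'X)$. Minimize (6) over a product of small compact neighborhoods of $w_k$, $\zeta(\sigma_k)e_1$ and $\mathcal X$.

At any minimizer, varying $w$ alone shows that $w\to w_k$. Varying $z$ alone then shows that $z\to\zeta(\sigma_k)e_1$. Finally, varying $X$ alone shows that $X$ approaches $\mathcal X$. For small $\delta$, all minimizers over the product are thus interior.

The map $(w,z,X)\mapsto W$ is injective for small $\delta$, since $(w,v)$ is the leading eigenpair of $W$. By invariance of domain, it is open. The images of these minimizers are therefore local, hence global, minimizers of the convex objective. They form a compact and relatively open subset of its convex set of minimizers, so they are all of its minimizers. ∎

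*Proof of Theorem 3.2.* Start with $\phi(x)=1/(1+x)$ in $\mathcal R(1,1)$. The minimizer of $\phi(x)+\tau x$ is $1$ at $\tau=1/4$ and $-1/2$ at $\tau=4$.

Apply Lemma C.1 a total of $d-1$ times, each time making the new coordinate the first. Use $D=e_0e_0^\top$ in every application but the last, and $D=I$ in the last. In (5), $W\succ0$ if $X\succ0$, and $W\not\succeq0$ if $X\not\succeq0$.

We obtain a function in $\mathcal R(1+(d-1)(q+2),\,d)$ that alternates $q^{d-1}$ times. Lemma A.2 completes the proof. ∎

## Appendix D. Proof of Theorem 3.3

We first show that the scalar shifts $h_a$ in (1) can be replaced by an increasing sequence of matrices.

**Lemma D.1.** Let $0\preceq H_1\preceq\dots\preceq H_L$ and $C_1,\dots,C_L\succeq0$ be in $\mathbb S^k$. On $\{X:H_1+X\succ0\}$, define
$$\phi(X)=\sum_{\ell=1}^L\operatorname{tr}\big(C_\ell(H_\ell+X)^{-1}\big)+\operatorname{tr}(SX).$$
Suppose that $\phi+\tau_j\operatorname{tr}$ is trapped in $O_j$ for finitely many $j$. Then there is a map $\iota(X)=W_0+(0\oplus X)$ into $\mathbb S^{(L+1)k}$ with two properties:

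1. $\iota(X)$ is congruent to $I\oplus X$.
2. For any open sets $\tilde O_j\supset\iota(O_j)$, there is $\Phi\in\mathcal R(2Lk,(L+1)k)$ such that each $\Phi+\tau_j\operatorname{tr}$ is trapped in $\tilde O_j$.

*Proof.* Let $\Delta_\ell=H_\ell-H_{\ell-1}$, with $H_0=0$. For $\epsilon>0$, put $\alpha_\ell=\epsilon^{2(L-\ell)+2}$ and $h_\ell=\alpha_\ell/\epsilon$. Let $A=\bigoplus_\ell\alpha_\ell I_k$, let $G$ stack the matrices $(\alpha_\ell\Delta_\ell)^{1/2}$ vertically, and set
$$W_0=\begin{pmatrix}A&G\\G^\top&G^\top A^{-1}G\end{pmatrix}.$$
Taking the Schur complement of $A$ proves the first property. Similarly, the lower right block of $(h+\iota(X))^{-1}$ is $(H(h)+X)^{-1}$, where
$$H(h)=hI+\sum_\ell\frac{h}{\alpha_\ell+h}\,\Delta_\ell .$$
As $\epsilon\to0$, we have $H(h_\ell)\to H_\ell$. Hence
$$\Phi_0(W)=\sum_\ell\operatorname{tr}\big((0\oplus C_\ell)(h_\ell+W)^{-1}\big)+\operatorname{tr}\big((0\oplus S)W\big)$$
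satisfies $\Phi_0\circ\iota\to\phi$ locally uniformly, up to constants. Since $\operatorname{tr}\iota(X)-\operatorname{tr}X$ is constant, Lemma A.1 lets us fix $\epsilon$ so that each $(\Phi_0+\tau_j\operatorname{tr})\circ\iota$ is trapped in $O_j$.

Let $P=I_{Lk}\oplus0$. The range of $\iota$ is the zero set of $\|(W-W_0)P\|_F^2$. By Lemma A.1, adding a large multiple of this quadratic to $\Phi_0$ gives traps in the sets $\tilde O_j$.

Up to affine terms, this quadratic equals $\operatorname{tr}(PW^2)$, which is the limit of $h^3\operatorname{tr}(P(h+W)^{-1})$ plus affine terms as $h\to\infty$. Making this replacement for large $h$ gives $\Phi$. It has $Lk$ terms from $\Phi_0$ and $Lk$ terms from $P$. ∎

Call an equation $AXR=E$, with constant matrices $A,R,E$, a *product constraint* on $X$.

**Lemma D.2.** Let $\mathcal A\subset\mathbb S^k$ be defined by $L-1$ product constraints, and let $\phi(X)=\operatorname{tr}(C_1(H_1+X)^{-1})+\operatorname{tr}(SX)$ with $C_1,H_1\succeq0$. Suppose that $(\phi+\tau_j\operatorname{tr})|_{\mathcal A}$ is trapped in $O_j$ for finitely many $j$. Then the conclusion of Lemma D.1 holds.

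*Proof.* By Lemma A.1, we may replace each constraint by a penalty $\rho\|AXR-E\|_F^2$. Up to affine terms, this is $\operatorname{tr}(QXPX)$ with $P=A^\top A$ and $Q=\rho RR^\top$. A small perturbation makes $P$ positive definite and preserves the traps.

Put $H=hP^{-1}$ and $C=hHQH$. The identity
$$(H+X)^{-1}=H^{-1}-H^{-1}XH^{-1}+H^{-1}X(H+X)^{-1}XH^{-1}$$
shows that, up to affine terms,
$$\operatorname{tr}\big(C(H+X)^{-1}\big)=h\operatorname{tr}\big(QX(H+X)^{-1}X\big)\longrightarrow\operatorname{tr}(QXPX)$$
as $h\to\infty$. Replace the penalties one at a time. Each time, take $h$ large enough to preserve the traps and to make the new $H$ dominate all earlier ones. Lemma D.1 now applies. ∎

We next describe the computation to be carried out. Let $N=2^\kappa$ with $\kappa\ge1$, and let $N'=\lfloor N/\kappa\rfloor$. For $s\in\mathbb R^{N\times N'}$, with indices starting at zero, define $F(s)\in\mathbb R^{N\times(2N-1)}$ and $G(s)\in\mathbb R^{(2N-1)\times N'}$ by
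$$F(s)_{i,\,i+l}=G(s)_{i+l,\,l}=s_{il},$$
with all other entries zero.

**Lemma D.3.** Each of $F(s)$ and $G(s)$ can be written as $TR_3$, where $T$ is the unique solution of an equation
$$T=A_0TR_0+A_1TR_1+A_2\,s\,R_2. \tag{7}$$
The matrices $A_i,R_i$ do not depend on $s$, and $T$ has at most $4N$ rows and at most $4N$ columns.

*Proof.* Let $\alpha$ and $\beta$ be partial maps on the rows and columns. Consider the operation that moves entry $(x,y)$ to $(\alpha(x),\beta(y))$, discards it if either map is undefined, and adds entries that collide. This operation has the form $T\mapsto ATR$. We specify one such operation for each $b\in\{0,1\}$.

*The matrix $F$.* The rows of $T$ are the $\kappa$-bit integers. The columns are the pairs $(u,y)$ with $0\le u\le\kappa$ and $0\le y<N'+2^u$, of which there are at most $4N$. The map $\alpha_b$ is defined on rows with last bit $b$, and rotates the bits one place to the right. Set $\beta_b(u,y)=(u+1,y+b2^u)$ for $u<\kappa$.

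Insert $s_{il}$ in row $i$ and column $(0,l)$. Exactly one operation applies to it at each step. After $\kappa$ steps, it is in row $i$ and column $(\kappa,i+l)$.

*The matrix $G$.* The rows are the residues modulo $2N-1$. The columns are the pairs $(u,l)$ with $0\le u\le\kappa+1$ and $0\le l<N'$. Set $\alpha_b(x)=2x+b$. Set $\beta_b(u,l)=(u+1,l)$ when $u\le\kappa$ and the binary digit of $l$ with weight $2^{\kappa-u}$ is $b$.

Insert $s_{il}$ in row $i$ and column $(0,l)$. After $\kappa+1$ steps, it is in row $2^{\kappa+1}i+l\equiv i+l$ and column $(\kappa+1,l)$.

In both cases every operation increases $u$, so (7) has a unique solution. The matrix $R_3$ extracts its last layer. ∎

Number the $m=NN'$ cells $(i,l)$ by $e=lN+N-i$, and write $s_e$ for the corresponding entry of $s$. Then
$$q_e(s):=\big(F(s)G(s)\big)_{il}=s_{il}^2+\sum_{u\ne0}s_{i,l+u}\,s_{i+u,l}, \tag{8}$$
where entries out of range are zero. Every product in the sum contains a cell numbered higher than $e$: the first factor if $u>0$, and the second if $u<0$.

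Let $\Gamma(s)=[F(s)^\top,\ G(s)]$, so that $F(s)G(s)$ is the upper right block of $\Gamma(s)^\top\Gamma(s)$. For $V\in\mathbb S^{N+N'}$, let $V_e$ be the entry in cell $e$ of its upper right $N\times N'$ block. Consider the following program in $(s,V)$:
$$
\min\ \operatorname{tr}V\quad\text{subject to}\quad
M=\begin{pmatrix}I&\Gamma(s)\\\Gamma(s)^\top&V\end{pmatrix}\succeq0,\quad
s_{e+1}=V_e-2\epsilon^{2^e}\ \ (e<m),\quad s_1=\epsilon\xi. \tag{9}
$$

**Lemma D.4.** Fix $\xi\in\mathbb R$, and define $x_1=\xi$ and $x_{e+1}=x_e^2-2$. For small $\epsilon>0$, the program (9) has a unique solution. As $\epsilon\to0$, it satisfies $s_e/\epsilon^{2^{e-1}}\to x_e$ for every $e$.

*Proof.* We first solve the equations $s_{e+1}=q_e(s)-2\epsilon^{2^e}$. Substitute $s_e=\epsilon^{2^{e-1}}y_e$. By (8), the equations become
$$y_1=\xi,\qquad y_{e+1}=y_e^2-2+\epsilon\,\psi_e(y,\epsilon),$$
where the $\psi_e$ are polynomials. At $\epsilon=0$, the Jacobian is triangular with unit diagonal. The implicit function theorem gives a solution $s^*$ with the stated limits.

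To certify optimality, define
$$\mathcal L(s)=2\|s\|_F^2+\sum_{e<m}\mu_e\big(q_e(s)-s_{e+1}-2\epsilon^{2^e}\big).$$
Choose $\mu$ so that the derivatives of $\mathcal L$ in $s_2,\dots,s_m$ vanish at $s^*$. Since $s^*\to0$, the matrix of this linear system tends to $-I$ and its right side tends to zero. Thus $\mu$ exists and tends to zero.

Define the symmetric matrix $\Lambda$ by $\operatorname{tr}(\Lambda V)=\operatorname{tr}V+\sum_e\mu_eV_e$. It is positive definite for small $\epsilon$. Since $\|\Gamma(s)\|_F^2=2\|s\|_F^2$, every feasible point satisfies
$$\operatorname{tr}V=\mathcal L(s)+\operatorname{tr}\big(\Lambda(V-\Gamma(s)^\top\Gamma(s))\big)\ge\mathcal L(s),$$
with equality exactly when $V=\Gamma(s)^\top\Gamma(s)$.

The quadratic part of $\mathcal L$ is $\operatorname{tr}(\Lambda\,\Gamma(s)^\top\Gamma(s))$, which is positive definite in $s$. So $s^*$ is the unique minimizer of $\mathcal L$ subject to $s_1=\epsilon\xi$. Hence $(s^*,\Gamma(s^*)^\top\Gamma(s^*))$ is the unique solution of (9). ∎

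*Proof of Theorem 3.3.* Let $J=2^{m-1}$ and $\xi_j=2\cos(\pi j/J)$ for $0\le j\le J$. The recursion in Lemma D.4 then ends at $x_m=2(-1)^j$. Fix $\epsilon$ so small that, for every $j$, the solution of (9) is unique and has $0<(-1)^js_m<1$.

**Encoding the equations.** Let $\rho$ be a large constant. We build a block-diagonal matrix $X$ with the following blocks:

- $M$ and $\rho I-M$;
- $\begin{pmatrix}\rho I&T\\T^\top&\rho I\end{pmatrix}$, for $T=s$ and for three copies of each of the two solutions of (7);
- the scalar $\rho+s_1-s_m$;
- last, the scalar $s_m$.

Let $\mathcal A$ be the affine space of such $X$, as $(s,V)$ ranges over all solutions of $s_{e+1}=V_e-2\epsilon^{2^e}$ for $e<m$. The size of $X$ is $k=O(N)$, and $\operatorname{tr}X-s_1$ is constant on $\mathcal A$.

We claim that $\mathcal A$ is defined by a number of product constraints that does not depend on $N$. Setting one off-diagonal block to zero is a product constraint. Once $X=\bigoplus_iX_i$, any equation $\sum_iA_iX_iR_i=E$ that uses each block at most once is also a product constraint.

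Equations of this form fix the constant sub-blocks, equate the copies, and define $\rho I-M$ and the two scalars. They also express (7), using the three copies of $T$, and identify the appropriate sub-blocks of $M$ with $F(s)$ and $G(s)$. The equations relating $s_{e+1}$ to $V_e$ take two more, one for the moves $(i,l)\to(i-1,l)$ and one for the moves $(0,l)\to(N-1,l+1)$. This proves the claim.

**Replacing the inequality.** Let $H_1=0\oplus\dots\oplus0\oplus1$, and define
$$\phi(X)=\operatorname{tr}V+\eta\operatorname{tr}(H_1+X)^{-1}.$$
The set
$$\{X\in\mathcal A:\ s_1=\epsilon\xi_j,\ H_1+X\succeq0\}$$
is compact, because the trace is constant on it. Its points are feasible for (9). For large $\rho$, it contains the solution of (9), and replacing $V$ by $V+I$ there gives a point with $H_1+X\succ0$.

The barrier term is nonnegative, strictly convex, and diverges at the boundary. So $\phi$ has a unique minimizer $X^{(j)}$ on this set, with $H_1+X^{(j)}\succ0$, and $X^{(j)}$ tends to the solution of (9) as $\eta\to0$. Fix $\eta$ small. All blocks of $X^{(j)}$ but the last are positive definite, and the last has sign $(-1)^j$.

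By Lagrange's condition and strict convexity, there is $\tau_j$ such that $X^{(j)}$ is the unique minimizer of $\phi+\tau_j\operatorname{tr}$ on $\mathcal A$. Adding the two optimality inequalities for $j\ne j'$ gives
$$(\tau_j-\tau_{j'})\big(\operatorname{tr}X^{(j)}-\operatorname{tr}X^{(j')}\big)<0.$$
Since the $\xi_j$ are decreasing, the $\tau_j$ are increasing.

**Conclusion.** Apply Lemma D.2, taking $O_j$ and $\tilde O_j$ to be alternately the positive definite matrices and the matrices that are not positive semidefinite. This gives a function in $\mathcal R(O(N),O(N))$ that alternates $J$ times. By Lemma A.2,
$$K(CN,CN)\ge2^{N\lfloor N/\log_2N\rfloor-1}$$
for an absolute integer constant $C$.

For large $d$, take $N$ to be the largest power of two with $CN\le d$. For the remaining $d$, an orthonormal design gives $K(d,d)\ge d\ge2$. ∎

## Appendix E. Proof of Theorem 3.5

**Lemma E.1.** Let $p\ge d$, fix an instance and a threshold $r$, and let $L(t)$ be the validation loss at $\lambda=\sqrt t$. The set $\{t:L(t)>r\}$ has at most $J_0=(d+1)6^{d^2}(3p)^d$ boundary points in $(0,\infty)$.

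*Proof.* Given $J$ boundary points, choose disjoint compact intervals with $L=r$ at one end and $L>r$ at the other. Let $B(W)$ have rows $c_a^\top(h_a+W)^{-1}W$.

As in Appendix B, perturb the $c_a$ and pass to $W_\mu$. Choose a level $r'$ slightly above $r$ that the perturbed loss crosses in every interval and does not attain at any exceptional $t$ there. This gives $J$ solutions of (3) together with
$$\sum_i\|Y'v_i-Z'B(W)v_i\|^2=r',$$
where squared norms are read as sums of squares. The perturbed loss is analytic and nonconstant in $t$, so these solutions are isolated by Lemma B.1.

Entry $a$ of $B(W)v_i$ is $w_i\,c_a^\top v_i/(h_a+w_i)$. After clearing denominators, the new equation has degree at most $2$ in $V$ and at most $2pd$ in $w$. Replacing the last factor of (4) by $2x+3pd\,y$ gives $J\le J_0$. ∎

For the lower bound, define a *probe of size $k$* to be a function
$$\pi(W)=\sum_{b=1}^ku_b^\top(g_b+W)^{-1}y-\theta,$$
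where $g_b>0$, $u_b,y\in\mathbb R^d$ and $\theta\in\mathbb R$. We say that $\phi$ *shatters* probes $\pi_1,\dots,\pi_M$ if, for every $\chi\in\{\pm1\}^M$, some $\phi+\tau\operatorname{tr}$ is trapped in
$$\{W\succ0:\ \chi_i\pi_i(W)>0\text{ for all }i\}.$$

**Lemma E.2.** If $\phi\in\mathcal R(p,d)$ shatters $M$ probes of size at most $k$, then $\operatorname{Pdim}(p+d+k,d)\ge M$, with one validation point per instance.

*Proof.* Lemma A.2 gives a data set and $2^M$ penalty levels that realize all the sign vectors. To build the instance for a probe $\pi$, append features with parameters $(h,c)=(g_b,\epsilon u_b)$. For small $\epsilon$, all traps persist at the same penalty levels.

By Lemma 2.3, the new rows of $\hat B$ are $\epsilon u_b^\top-\epsilon g_bu_b^\top(g_b+W)^{-1}$. Hence $\pi(W)=x^\top\hat By-\theta'$ for some fixed $x$ and $\theta'$.

Take $Z'=\eta x^\top$, $Y'=-y^\top$ and the threshold $\|y\|^2+2\eta\theta'$. The loss minus the threshold is $2\eta\,\pi(W)+O(\eta^2)$. For small $\eta>0$, it has the sign of $\pi(W)$ at each of the finitely many penalty levels. ∎

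*Proof of Theorem 3.5.* By Lemma E.1, any $M$ instances produce at most $2MJ_0+1$ patterns as $\lambda$ varies. Shattering therefore requires $M=O(\log J_0)=O(d^2+d\log p)$.

**The term $d^2/\log d$.** Repeat the proof of Theorem 3.3 with the two scalar blocks changed to $\rho+s_1$ and $1$. All the minimizers are then positive definite.

The map $x\mapsto x^2-2$ sends each of $(-2,0)$ and $(0,2)$ onto $(-2,2)$. We can thus choose $2^m$ values of $\xi$ for which $(x_1,\dots,x_m)$, and hence $(s_1,\dots,s_m)$, realizes every sign vector.

Each $s_e$ is an entry of $\iota(X)-W_0$, so its sign can be included in the definitions of $O_j$ and $\tilde O_j$. Every entry $W_{ab}$ is a locally uniform limit of probes of size one, namely $-h^2e_a^\top(h+W)^{-1}e_b+h\,\mathbf 1\{a=b\}$ as $h\to\infty$. So the resulting function shatters $m$ probes. Lemma E.2 gives $\operatorname{Pdim}(d,d)=\Omega(d^2/\log d)$, where bounded $d$ is covered by the trivial bound $\operatorname{Pdim}\ge1$.

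**The term $d\log p$.** Repeat the induction of Appendix C, starting with no probes and with $\tau\in\{1/9,1/4\}$. Both initial minimizers are positive. As before, $\tau$ multiplies $X_{11}$ at the intermediate stages and the trace at the last stage.

In each application of Lemma C.1, keep every second traversal of the old sequence. This leaves at least $q/2$ traversals, which occupy disjoint ranges of $w$. By (5), each old probe $\pi$ lifts to a probe
$$\delta^4\sum_b\tilde u_b^\top(\delta^4g_b+W)^{-1}\tilde y-\theta=\pi(X)+o(1).$$
So every traversal that we keep realizes all sign vectors of the old probes. We also have new probes
$$\sum_{b=1}^q\gamma_b'\,e_0^\top(b+W)^{-1}e_0=\frac{P(w)}{\prod_{b=1}^q(b+w)}+o(1),$$
where $P$ is any polynomial of degree less than $q$. By placing the roots of $P$ between the ranges, we can give such a probe any prescribed sign on each kept traversal.

Each step thus adds $\lfloor\log_2(q/2)\rfloor$ shattered probes of size at most $q$. By Lemma E.2,
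$$\operatorname{Pdim}(p,d)\ge(d-1)\lfloor\log_2(q/2)\rfloor\qquad\text{whenever }p\ge d(q+3).$$
For $p\ge64d^2$, take $q=\lfloor\sqrt p\rfloor$ to obtain $\Omega(d\log p)$. For smaller $p$, the term $d^2/\log d$ dominates up to a constant. ∎
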